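# Fermionic shadows predict every observable of bounded Hilbert–Schmidt norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Clifford shadows estimate any observable $O$ with variance $\mathcal O(\|O\|_2^2)$, and so predict fidelities with arbitrary pure states. For fermionic shadows, polynomial guarantees on fidelities were known for free-fermion targets, while the general bounds were exponentially large. We prove that the restriction on the target is unnecessary. Particle-preserving shadows of $\eta$ fermions have variance at most $(\eta+1)H_{\eta+1}\|O\|_2^2$ for every state and every operator, where $H_m$ is the harmonic number. Matchgate shadows of $n$ modes have variance at most $\frac52\sqrt n\ln(16n)\|O\|_2^2$ for every even operator. Both rates are tight. An overhead of $\Omega(\eta^{1/4})$ remains for all non-adaptive measurements onto Slater determinants, whatever the post-processing. We also obtain mode-independent bounds for arbitrary $k$-body observables. The particle-preserving proof realizes the protocol as a coarse-graining of independent measurements on the individual particles. In first quantization, one layer of single-register Cliffords therefore achieves the same bounds.

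## I. Introduction

A main attraction of classical shadows [1] is that one set of measurement records predicts the fidelity of an unknown state with many pure targets, chosen afterwards and arbitrarily entangled. This rests on the bound $\mathrm{Var}[\hat o]\le3\|O\|_2^2$, which holds when the random unitaries form a 3-design on the whole Hilbert space.

The natural random unitaries for fermions are non-interacting ones: matchgates [2, 3] or particle-preserving orbital rotations [4]. They are far from being 3-designs, and their variance has been bounded for one family of observables at a time. Wan et al. [3] obtained $\mathcal O(\sqrt n\log n)$ for Gaussian targets. Low [4] gave average-case bounds for orbital rotations. West, Cerezo and Larocca [5] proved the worst-case bound $(\eta+1)H_{\eta+1}$ for Slater determinant targets, by harmonic analysis on the Grassmannian, and also treated one-body observables. Entries of reduced density matrices were bounded in Ref. [6], and observables of fixed Majorana degree in Ref. [7].

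These results leave out fidelities with correlated states, such as the ground states that a fermionic simulator is built to prepare. For such targets the general bounds [7, 8] can be exponentially large. A Hilbert–Schmidt guarantee has been obtained by doping matchgate circuits with non-Gaussian gates [9].

We show that the undoped protocols already have such a guarantee. The bound of Ref. [5] holds, with the same constant, for every operator of unit Hilbert–Schmidt norm. The rate of Ref. [3] likewise holds for every even operator of unit norm (Table I).

| Reference | Pure targets | Particle-preserving | Matchgate |
|---|---|---|---|
| Ref. [3] | Gaussian | – | $\mathcal O(\sqrt n\log n)$ |
| Ref. [5] | Slater | $\mathcal O(\eta\log\eta)$ | – |
| Ref. [8] | Arbitrary | $\mathcal O\big(\binom n\eta\big)$ | $\mathcal O(2^n)$ |
| This work | Arbitrary | $\mathcal O(\eta\log\eta)$ | $\mathcal O(\sqrt n\log n)$ |

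*Table I. Worst-case variance of fidelity estimation. Targets have definite particle number or definite parity, as appropriate.*

## II. Preliminaries

Let $\mathcal H_\eta=\Lambda^\eta(\mathbb C^n)$, with $1\le\eta\le n/2$ and dimension $D=\binom n\eta$. We regard $\mathcal H_\eta$ as the antisymmetric subspace of $(\mathbb C^n)^{\otimes\eta}$ and extend its operators by zero. The partial trace of $\rho$ down to $r$ factors is $\rho^{(r)}$, and $\|O\|_2^2=\mathrm{Tr}[O^\dagger O]$. Operators need not be Hermitian.

The *particle-preserving protocol* applies $\Lambda^\eta u$ for a Haar-random $u\in U(n)$ and measures the occupations. Undoing the rotation gives a Slater projector $\Pi_x$, labelled by an $\eta$-dimensional subspace $x\subset\mathbb C^n$. The law of $x$ is $D\,\mathrm{Tr}[\rho\Pi_x]\,dx$, where $dx$ is the uniform probability measure on the Grassmannian. The channel
$$\mathcal M(B)=D\int\mathrm{Tr}[B\Pi_x]\,\Pi_x\,dx$$
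is invertible [4, 6]. The unbiased estimator of $\mathrm{Tr}[\rho O]$ is $\hat o(x)=\mathrm{Tr}[\mathcal M^{-1}(O)\Pi_x]$.

For $k\le\eta$ and $h\in\mathrm{End}(\mathcal H_k)$, the associated *$k$-body operator* on $\mathcal H_\eta$ is
$$O_h=\sum_{I\subseteq[\eta],\,|I|=k}h_I=\sum_{P,Q}h_{PQ}\,a^\dagger_{p_1}\cdots a^\dagger_{p_k}a_{q_k}\cdots a_{q_1}.$$
Here $h_I$ acts on the factors in $I$, and $P,Q$ are increasing $k$-tuples. For $k=\eta$ we have $O_h=h$.

The *matchgate protocol* applies the Gaussian unitary of a Haar-random element of $O(2n)$ and measures the occupations. Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators and $\gamma_S$ their ordered products. An operator is *even* if $O=\sum_{|S|\text{ even}}o_S\gamma_S$. We use two facts from Ref. [3]. The channel multiplies $\gamma_S$ by $\lambda_j=\binom nj/\binom{2n}{2j}$ when $|S|=2j$. The first three moments of the ensemble equal those of uniformly random signed permutations of the Majoranas.

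For either protocol, median-of-means estimates $N$ observables of variance at most $V$ to precision $\varepsilon$, with failure probability $\delta$, from $\mathcal O(V\varepsilon^{-2}\log(N/\delta))$ copies [1].

Finally, put $\beta_m=4^{-m}\binom{2m}m=(1/2)_m/m!$, where $(a)_m$ is the rising factorial. This sequence decreases and has generating function $(1-z)^{-1/2}$. Both $m\beta_m^2$ and $(m+\frac14)\beta_m^2$ increase to $1/\pi$. Hence
$$\sum_{p+q=\ell}\beta_p\beta_q=1,\qquad \frac1{4m}\le\beta_m^2\le\frac1{\pi(m+1/4)}\quad(m\ge1).\tag{1}$$

## III. Results

Our first theorem places no restriction on the state or the observable.

**Theorem 1.** *For every state $\rho$ and every operator $O$ on $\mathcal H_\eta$, the particle-preserving estimator satisfies*
$$\mathrm{Var}[\hat o]\le\mathbb E|\hat o|^2\le(\eta+1)H_{\eta+1}\|O\|_2^2 .$$
*No smaller constant independent of $n$ is possible in the last inequality.*

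*Proof (sketch).* Measure each first-quantized particle separately in a random basis. By antisymmetry, the span of the $\eta$ outcomes has exactly the law of $x$. Moreover, $\hat o(x)$ is the conditional expectation of the product shadow estimator given this span. It therefore suffices to bound the product estimator.

Its second moment has $3^\eta$ terms. Grouping them into Young symmetrizers gives
$$\mathbb E|\hat o|^2\le(\eta+1)\|O\|_2^2\sum_{r=0}^\eta\frac{a_r}{r+1},\qquad a_r=\binom\eta r\mathrm{Tr}[\rho^{(r)}\sigma^{(r)}],\tag{2}$$
where $\sigma=O^\dagger O/\|O\|_2^2$. Interfering $\rho$ and $\sigma$ on a beam splitter shows that $\sum_ra_rs^r\le\sum_rs^r$ for all $s\ge0$. Integrating over $s\in[0,1]$ gives the harmonic number. The details are in Appendix A. ∎

The same phenomenon occurs without particle-number symmetry.

**Theorem 2.** *For every $n$-mode state $\rho$ and every even operator $O$, the matchgate estimator satisfies*
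$$\mathrm{Var}[\hat o]\le\mathbb E|\hat o|^2\le\tfrac52\sqrt n\,\ln(16n)\,\|O\|_2^2 .$$
*If $O=\rho$ is the vacuum projector, the variance is $\Omega(\sqrt n\log n)$.*

The proof, in Appendix B, again reduces the third moment to a two-copy inequality for $\rho$ and $O^\dagger O$. Here the reduction comes from an identity for Gegenbauer polynomials.

Fidelities with any $N$ pure targets can thus be estimated from $\mathcal O(\eta\log\eta\cdot\varepsilon^{-2}\log(N/\delta))$ or $\mathcal O(\sqrt n\log n\cdot\varepsilon^{-2}\log(N/\delta))$ copies, respectively.

Taking $O=|\phi\rangle\langle\chi|$ gives worst-case bounds for the amplitude estimators of auxiliary-field quantum Monte Carlo [3, 4, 11]. For these, the variance bound of Ref. [3] is an explicit sum that was studied numerically. A recent alternative to shadows has constant variance on average over states and targets [12].

Unlike in the Clifford case, a polynomial overhead cannot be avoided.

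**Theorem 3.** *Suppose that $T$ copies are measured separately, with POVMs whose effects are multiples of Slater projectors. The POVMs may be random, but do not depend on earlier outcomes or on the target. Suppose that for all pure $\rho$ and $\phi$ in $\mathcal H_\eta$, some function of the record and of $\phi$ is within $1/3$ of $\langle\phi|\rho|\phi\rangle$ with probability at least $2/3$. Then $T\ge\frac13(\eta+1)^{1/4}$.*

Few-body observables have a large norm on $\mathcal H_\eta$. For them, the relevant norm is that of the coefficients.

**Theorem 4.** *For every $1\le k\le\eta$, every $h\in\mathrm{End}(\mathcal H_k)$ and every state, the particle-preserving estimator of $O_h$ satisfies*
$$\mathbb E|\hat o_h|^2\le\sqrt{e(2k+1)}\;5^k\binom\eta k\|h\|_2^2 .$$

In particular, the variance is $\mathcal O(\eta^k\|h\|_2^2)$ with an absolute constant. This order was known, with better constants, for $k=1$ [5] and for a single matrix entry $h=|P\rangle\langle Q|$ [6]. The lower bound of Ref. [6] shows that the exponent $k$ is optimal.

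The proof of Theorem 1 also gives a simpler circuit. The following measurement was introduced by Babbush et al. [10] for reduced density matrices.

**Theorem 5.** *In first quantization, apply independent unitaries from a 3-design on $\mathbb C^n$ to the $\eta$ registers and measure them. Let $v_1,\dots,v_\eta$ be the outcomes with the rotations undone. For $\rho$ and $O$ on $\mathcal H_\eta$, the estimator*
$$\mathrm{Tr}\Big[O\bigotimes_{i=1}^\eta\big((n+1)v_iv_i^\dagger-\mathbb 1\big)\Big]$$
*is unbiased and obeys the bound of Theorem 1.*

We close with the cost of post-processing. By Lemma 1 of Ref. [5],
$$\mathcal M^{-1}(\Pi_x)=\sum_{t=0}^\eta(-1)^t\binom{n-t}{\eta-t}\binom\eta t^{-1}P_t(x),$$
where $P_t(x)$ projects onto states with $t$ particles outside $x$. If $Q_x$ projects onto $x$, then $\sum_ty^tP_t(x)=\Lambda^\eta(Q_x+y(\mathbb 1-Q_x))$. The matrix elements of this operator between Slater states are $\eta\times\eta$ determinants.

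For a target that is a superposition of $m$ Slater determinants, interpolation in $y$ therefore evaluates $\hat o$ in $\mathcal O(m^2(n\eta^2+\eta^4))$ arithmetic operations. The sample bound does not depend on $m$ or on the coefficients.

## IV. Discussion

Free-fermion states are, in order of magnitude, the hardest targets for the fermionic shadow estimators. In the particle-preserving case the proof identifies the exclusion principle as the reason that no target is much harder. For distinguishable particles or bosons, the second moment of the estimator in Theorem 5 can approach $3^\eta\|O\|_2^2$. Antisymmetry reduces the factor $3^\eta$ to $(\eta+1)H_{\eta+1}$.

Theorem 5 also lowers the demands on the hardware. Ref. [5] implements orbital rotations by applying the same element of a $3\eta$-design to every register. After padding $n$ to a power of two, we may instead use independent Cliffords on $\log_2n$ qubits, which form exact 3-designs [17]. They have depth $\mathcal O(\log n)$ on a line [18], independently of $\eta$. They need no ancillas and no gates between registers.

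Three questions remain open. The best overhead over all estimators lies between $\eta^{1/4}$ and $\eta\log\eta$, and we have not determined it. We do not know whether $5^k$ in Theorem 4 can be replaced by a polynomial. Finally, our theorems bound the number of samples, and we do not claim efficient post-processing for general correlated targets.

## Appendix A: Particle-preserving shadows

Here we prove Theorems 1, 4 and 5.

Let $g_1,\dots,g_\eta\in\mathbb C^n$ be the columns of a matrix $G$, and put $|g\rangle=g_1\otimes\cdots\otimes g_\eta$. Write $\mathbb E_0$ for the expectation when the entries of $G$ are independent standard complex Gaussians.

For one such vector $g$ and $n\times n$ matrices $B,X,Y$, put $\tilde X=g^\dagger Xg-\mathrm{Tr}X$, and define $\tilde Y$ likewise. Wick's theorem gives
$$\begin{aligned}
\mathbb E_0[g^\dagger Bg]&=\mathrm{Tr}B,\\
\mathbb E_0[g^\dagger Bg\,\tilde X]&=\mathrm{Tr}[BX],\\
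\mathbb E_0[g^\dagger Bg\,\tilde X\tilde Y]&=\mathrm{Tr}B\,\mathrm{Tr}[XY]+\mathrm{Tr}[BYX]+\mathrm{Tr}[BXY].
\end{aligned}\tag{A1}$$
By the first line, $\mathbb E_\rho[\,\cdot\,]=\mathbb E_0[\langle g|\rho|g\rangle\,\cdot\,]$ defines a probability law. For $h\in\mathrm{End}(\mathcal H_k)$, set
$$f_h=\sum_{|I|=k}f_{h,I},\qquad f_{h,I}=\mathrm{Tr}\Big[h\bigotimes_{i\in I}(g_ig_i^\dagger-\mathbb 1)\Big].$$
Applying the first two lines of (A1) to each factor gives $\mathbb E_\rho f_h=\mathrm{Tr}[\rho O_h]$.

**Lemma 1.** *Under $\mathbb E_\rho$, the span $x$ of $g_1,\dots,g_\eta$ has law $D\,\mathrm{Tr}[\rho\Pi_x]dx$, and $\mathbb E_\rho[f_h\mid x]=\hat o_h(x)$. Consequently $\mathbb E|\hat o_h|^2\le\mathbb E_\rho|f_h|^2$.*

*Proof.* The antisymmetric part of $|g\rangle$ is a multiple of the Slater state of $x$, with squared norm $\Delta=\det(G^\dagger G)/\eta!$. Thus
$$\langle g|B|g\rangle=\Delta\,\mathrm{Tr}[B\Pi_x]\qquad\text{for }B\in\mathrm{End}(\mathcal H_\eta).\tag{A2}$$
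By unitary invariance, $x$ is uniform under $\mathbb E_0$ and $\mathbb E_0[\Delta\mid x]$ is constant. Taking $B$ to be the identity on $\mathcal H_\eta$ shows that the constant is $D$. This proves the first claim. It also shows that
$$\bar f_h(x):=\mathbb E_\rho[f_h\mid x]=D^{-1}\mathbb E_0[\Delta f_h\mid x]$$
does not depend on $\rho$.

The map $h\mapsto\bar f_h$ into $L^2(dx)$ is linear and $U(n)$-equivariant. The representation $L^2(dx)$ is multiplicity-free, because the Grassmannian is a compact symmetric space. By Pieri's rule, $\mathrm{End}(\mathcal H_k)$ is the sum of the irreps of highest weight $(1^j,0^{n-2j},(-1)^j)$ for $0\le j\le k$. All of these occur in $\mathrm{End}(\mathcal H_\eta)$.

Since $\mathcal M$ is invertible, the space $\mathcal Q$ of functions $x\mapsto\mathrm{Tr}[B\Pi_x]$ is a copy of $\mathrm{End}(\mathcal H_\eta)$ in $L^2(dx)$. It follows that $\bar f_h\in\mathcal Q$. Also $\hat o_h\in\mathcal Q$. Both functions are unbiased for every state, so their difference is orthogonal to $\mathcal Q$ and vanishes. The last claim is the conditional Jensen inequality, as in the Rao–Blackwell theorem. ∎

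The next lemma is an averaged form of the statement that Slater determinants have the purest marginals. That statement was conjectured for two-body marginals in Ref. [13]. Bounds of the correct order for fixed $r$ appear in Refs. [14, 15].

**Lemma 2.** *Let $\rho,\sigma$ be states on $\mathcal H_\eta$, and let $a_r=\binom\eta r\mathrm{Tr}[\rho^{(r)}\sigma^{(r)}]$. For all $s\ge0$,*
$$\sum_{r=0}^\eta a_rs^r\le\sum_{r=0}^\eta s^r.\tag{A3}$$
*In particular, $\sum_ra_r/(r+1)\le H_{\eta+1}$ and $a_r\le e(r+1)$.*

*Proof.* By bilinearity, take $\rho$ and $\sigma$ pure, with vectors $\psi$ and $\phi$. For an orthonormal basis $b=(b_1,b_2)$ of $\mathbb C^2$, let
$$\Xi_b=(\psi\otimes\phi)\otimes(b_1^{\otimes\eta}\otimes b_2^{\otimes\eta})\in(\mathbb C^n\otimes\mathbb C^2)^{\otimes2\eta}.$$
This vector is antisymmetric within each half. Let $\mathsf A$ be the antisymmetric projector on all $2\eta$ factors.

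There are $\eta!^2\binom\eta r^2$ permutations that move exactly $r$ positions from the first half to the second. They form the $(S_\eta\times S_\eta)$ double coset of a product of $r$ disjoint transpositions between the halves. That product has sign $(-1)^r$, and its expectation in $\psi\otimes\phi$ is $\mathrm{Tr}[\rho^{(r)}\sigma^{(r)}]$. For two bases $b,c$ we obtain
$$\binom{2\eta}\eta\langle\Xi_b|\mathsf A|\Xi_c\rangle=\sum_r\binom\eta ra_r\big(\langle b_1|c_1\rangle\langle b_2|c_2\rangle\big)^{\eta-r}\big(-\langle b_1|c_2\rangle\langle b_2|c_1\rangle\big)^r .$$
This equals $1$ when $b=c$. By Cauchy–Schwarz, its modulus is always at most $1$.

For $y\ge0$, choose $c_1=(b_1+\sqrt y\,b_2)/\sqrt{1+y}$ and $c_2=(b_2-\sqrt y\,b_1)/\sqrt{1+y}$. Then
$$\sum_r\binom\eta ra_ry^r\le(1+y)^\eta=\sum_r\binom\eta ry^r .$$
Replace $y$ by $sy$ and integrate against $(\eta+1)(1+y)^{-\eta-2}dy$ on $[0,\infty)$. The $r$th moment of this measure is $1/\binom\eta r$, so (A3) follows.

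Integrating (A3) over $[0,1]$ gives the first consequence. All $a_r$ are nonnegative, so $a_r\le s^{-r}/(1-s)$ for $0<s<1$. Taking $s=r/(r+1)$ gives the second consequence for $r\ge1$, and $a_0=1$. ∎

**Lemma 3.** *Let $0\le m\le\eta$. On $(\mathbb C^n)^{\otimes m}\otimes(\mathbb C^n)^{\otimes\eta}$, let $\mathsf S=\prod_{i=1}^m(\mathbb 1+\mathrm{Swap}_i)$, where $\mathrm{Swap}_i$ exchanges the $i$th factors of the two blocks. Let $\mathsf A$ project onto $\mathcal H_m\otimes\mathcal H_\eta$. Then*
$$\mathsf{ASA}\preceq\frac{\eta+1}{\eta-m+1}\mathsf A .$$

*Proof.* The operator $\eta!\,m!\,\mathsf{SA}$ is the Young symmetrizer of a tableau with columns of lengths $\eta$ and $m$. Its square equals itself times the product of the hook lengths [19, Lemma 4.26 and the hook length formula]. That product is $m!(\eta+1)!/(\eta-m+1)$.

Hence $(\mathsf{ASA})^2=\frac{\eta+1}{\eta-m+1}\mathsf{ASA}$. The claim follows because $\mathsf{ASA}$ is Hermitian. ∎

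*Proof of Theorem 1.* The second moment is linear in $\rho$, so take $\rho=|\psi\rangle\langle\psi|$. Assume $O\ne0$, and form the vector
$$\xi=\psi\otimes\sum_{b,c}O_{bc}\,|b\rangle\otimes|c\rangle,$$
which lives on three blocks of $\eta$ factors each. Let $\mathrm{Swap}_i$ exchange the $i$th factors of blocks 1 and 2. Let $\Phi_i=|\Omega\rangle\langle\Omega|$ act on the $i$th factors of blocks 1 and 3, where $|\Omega\rangle=\sum_{p=1}^n|pp\rangle$.

The function $\langle g|\psi\rangle f_O(g)$ is linear in $\xi$, and it factorizes when $\xi$ is a product over $i$. On a single factor, the last line of (A1) shows that the inner product of two such functions is
$$\langle\psi'|\psi\rangle\mathrm{Tr}[O'^\dagger O]+\langle\psi'|OO'^\dagger|\psi\rangle+\langle\psi'|O'^\dagger O|\psi\rangle=\langle\xi'|\mathbb 1+\mathrm{Swap}+\Phi|\xi\rangle .$$
By sesquilinearity,
$$\mathbb E_\rho|f_O|^2=\langle\xi|\prod_{i=1}^\eta(\mathbb 1+\mathrm{Swap}_i+\Phi_i)|\xi\rangle=\sum_{J\subseteq[\eta]}\langle\xi_J|\prod_{i\notin J}(\mathbb 1+\mathrm{Swap}_i)|\xi_J\rangle ,$$
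where $\xi_J$ is obtained from $\xi$ by applying $\langle\Omega|$ at each $i\in J$.

Let $|J|=r$. The vector $\xi_J$ is antisymmetric in the $\eta-r$ remaining factors of block 1, and in all $\eta$ factors of block 2. Lemma 3 therefore bounds its term by $\frac{\eta+1}{r+1}\|\xi_J\|^2$. Writing $t$ for the indices in $J$,
$$\|\xi_J\|^2=\sum_{a,b,c}\Big|\sum_t\psi_{ta}O_{b,tc}\Big|^2=\mathrm{Tr}\big[\rho^{(r)}(O^\dagger O)^{(r)}\big].$$
Summing over $J$ bounds $\mathbb E_\rho|f_O|^2$ by the right side of (2). Lemma 2 then gives
$$\mathbb E_\rho|f_O|^2\le(\eta+1)H_{\eta+1}\|O\|_2^2,\tag{A4}$$
and Lemma 1 transfers this bound to $\hat o$.

For optimality, let $O=\rho$ be a Slater projector. With $M=n-2\eta$ and $N=n-\eta+1$, Ref. [5] computes
$$\mathbb E[\hat o^2]=\frac{\eta+1}{(n+2)N}\sum_{j=0}^\eta\frac{M+2j+2}{(j+1)(M+j+1)}\Big(N-\frac{(\eta-j)_{j+1}}{(N+1)_j}\Big)^2 .$$
At fixed $\eta$, this tends to $(\eta+1)H_{\eta+1}$ as $n\to\infty$. ∎

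*Proof of Theorem 4.* By Lemma 1, it suffices to bound $\sum_{I,J}\mathbb E_\rho[f_{h,I}\overline{f_{h,J}}]$. For $0\le a\le\min(k,\eta-k)$, there are $\binom\eta k\binom ka\binom{\eta-k}a$ pairs with $|I\setminus J|=a$.

For such a pair, applying (A1) to each factor gives $3^{k-a}$ terms. Each term is a complete contraction of $\rho^{(m)}$, $h$ and $h^\dagger$, for some $2a\le m\le k+a$, in which no tensor is contracted with itself. It is thus the trace of a product of three reshaped matrices. Its modulus is at most $\|\rho^{(m)}\|_2\|h\|_2^2$.

Lemma 2 gives $\|\rho^{(m)}\|_2^2\le e(2k+1)/\binom\eta m$. Furthermore,
$$\binom\eta m\ge\binom{\eta-m+2a}{2a}\ge\binom{\eta-k+a}{2a}=\frac{\binom{\eta-k+a}a\binom{\eta-k}a}{\binom{2a}a}\ge4^{-a}\binom{\eta-k}a^2 .$$
The total is therefore at most
$$\sqrt{e(2k+1)}\binom\eta k\|h\|_2^2\sum_{a=0}^k\binom ka2^a3^{k-a},$$
and the last sum equals $5^k$. ∎

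*Proof of Theorem 5.* Write $g_i=r_iv_i$ with $r_i=\|g_i\|$. The density $\langle g|\rho|g\rangle$ factorizes as $\langle v|\rho|v\rangle\prod_ir_i^2$. Under $\mathbb E_\rho$, the radii are therefore independent of each other and of $v$. Each $r_i^2$ has the Gamma$(n+1)$ law, with mean $n+1$.

The directions have density $n^\eta\langle v|\rho|v\rangle$, which is the law of the outcomes of independent Haar-random measurements. The stated estimator equals $\mathbb E_\rho[f_O\mid v]$. It is therefore unbiased, and it obeys (A4) by Jensen's inequality. Its first two moments involve at most third moments of each unitary, so any 3-design gives the same values. ∎

## Appendix B: Matchgate shadows

Here we prove Theorem 2.

To compute the second moment we may use signed permutations. One then draws a uniformly random perfect matching $M$ of $[2n]$ and measures $i\gamma_\mu\gamma_\nu$ for each of its pairs. The estimate is the observed eigenvalue of the normal operator
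$$O_M=\sum_{S\text{ a union of pairs of }M}\lambda_{|S|/2}^{-1}\,o_S\gamma_S .$$

Let $\mathsf P(S,T)$ be the probability that both $S$ and $T$ are unions of pairs. Let $\mathsf L$ be diagonal, with entry $\lambda_j^{-1}$ on sets of size $2j$ and $0$ on odd sets. For $\rho=|\psi\rangle\langle\psi|$, put $v_S=o_S\gamma_S\psi$. Then
$$\mathbb E|\hat o|^2=\mathbb E_M\|O_M\psi\|^2=\sum_{S,T}(\mathsf{LPL})(S,T)\,\langle v_S|v_T\rangle.\tag{B1}$$

Let $\mathsf F(R,S)=2^{-n}(-1)^{|R\cap S|}$ be the Hadamard transform, which is a symmetric orthogonal matrix. For even $S$ we have $\gamma_R\gamma_S\gamma_R^\dagger=(-1)^{|R\cap S|}\gamma_S$. Hence
$$(\mathsf Fv)_R=2^{-n}\gamma_RO\gamma_R^\dagger\psi.\tag{B2}$$

We will dominate the kernel in (B1) by one that is diagonal after this transform. Majorana conjugations of $O^2$ were used in Ref. [7] to obtain operator-norm bounds at fixed degree. Define
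$$\omega_j=\frac{\beta_j\beta_{n-j}}{\sqrt{(n-2j)^2+2n+2}},\qquad K=5n\sqrt{n+1}.$$
Let $\mathsf W$ be diagonal, with entry $4^nK\omega_j/\binom nj$ on sets of size $2j$ and $0$ on odd sets.

**Lemma 4.** $\mathsf{FLPLF}\preceq\mathsf W$.

*Proof.* **Step 1: block diagonalization.** Identify subsets of $[2n]$ with the basis of $(\mathbb C^2)^{\otimes2n}$. All four matrices commute with permutations of the factors. By Schur–Weyl duality (compare Ref. [20]), it suffices to prove the inequality on the spaces
$$E_\ell=(\text{singlet})^{\otimes(n-\ell)}\otimes\mathrm{Sym}^{2\ell}(\mathbb C^2),\qquad 0\le\ell\le n .$$

View $E_\ell$ as the homogeneous polynomials of degree $2\ell$ in $x=|0\rangle$ and $y=|1\rangle$. The monomials $x^{2\ell-a}y^a$ are orthogonal, have squared norm $1/\binom{2\ell}a$, and are supported on sets of size $n-\ell+a$. For a $2\times2$ matrix $X$, the operator $X^{\otimes2n}$ acts by linear substitution followed by multiplication by $(\det X)^{n-\ell}$.

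**Step 2: the blocks of $\mathsf P$.** Two sets $S,T$ divide $[2n]$ into four cells. The number $(2n-1)!!\,\mathsf P(S,T)$ is the product of the numbers of perfect matchings of the cells. These numbers are Gaussian moments, so
$$\mathsf P=\frac{\mathbb E[X^{\otimes2n}]}{(2n-1)!!},$$
where $X$ has independent real standard Gaussian entries.

The law of $X$ is invariant under left and right multiplication by $O(2)$. Thus $\mathsf P$ is supported on $O(2)$-invariant vectors. The rotation-invariant vectors in $E_\ell$ are the multiples of $u=(x^2+y^2)^\ell$, and a reflection multiplies $u$ by $(-1)^{n-\ell}$. So $\mathsf P$ vanishes on $E_\ell$ when $n-\ell$ is odd.

From now on, let $n-\ell=2d$, and write $q=\ell-p$ and $j=d+p$. Since
$$\binom\ell p^2\Big/\binom{2\ell}{2p}=\frac{\beta_p\beta_q}{\beta_\ell},\tag{B3}$$
Eq. (1) gives $\|u\|^2=1/\beta_\ell$. Hence $\mathsf P=c\beta_\ell|u\rangle\langle u|$ on $E_\ell$, where $\mathsf Pu=cu$.

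Comparing coefficients of $x^{2\ell}$ gives $(2n-1)!!\,c=\mathbb E[(\det X)^{2d}\|r\|^{2\ell}]$, where $r$ is a row of $X$. Given $r$, the determinant is a centred Gaussian of variance $\|r\|^2$. Therefore
$$c=\frac{(2d-1)!!\,2^{n-d}(n-d)!}{(2n-1)!!}=\frac{\beta_d}{\beta_n\binom nd}.$$

**Step 3: the vector $\mathsf{FL}u$.** Note that
$$\lambda_j=\frac{(1/2)_j(1/2)_{n-j}}{(1/2)_n}=\frac{\beta_j\beta_{n-j}}{\beta_n\binom nj}.\tag{B4}$$
Let $J$ be the Jacobi polynomial $P_\ell^{(d-1/2,\,d-1/2)}$, normalized so that $J(1)=1$. It has the two classical expansions [21, Eqs. (4.3.2) and (4.9.19)]
$$J(z)=\sum_{p=0}^\ell\binom\ell p\frac{\lambda_d}{\lambda_{d+p}}\Big(\frac{z-1}2\Big)^p\Big(\frac{z+1}2\Big)^q,$$
$$J\Big(\frac{w+w^{-1}}2\Big)=\sum_{p=0}^\ell\binom\ell p\kappa_p\,w^{q-p},\qquad\kappa_p=\frac{(d)_p(d)_q}{(2d)_\ell}.$$
For $d=0$, $J$ is the Chebyshev polynomial. In that case $\kappa_0=\kappa_\ell=1/2$ and all other $\kappa_p$ vanish.

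The first expansion says that
$$\mathsf Lu=\lambda_d^{-1}(x^2-y^2)^\ell J\Big(\frac{x^2+y^2}{x^2-y^2}\Big).$$
The transform $\mathsf F$ fixes $x^2+y^2$ and sends $x^2-y^2$ to $2xy$. The second expansion, with $w=x/y$, now gives
$$\mathsf{FL}u=2^\ell\lambda_d^{-1}\sum_p\binom\ell p\kappa_p\,x^{2q}y^{2p}.$$

This vector is supported on even sets, where $\mathsf W$ is positive definite. The required rank-one inequality is therefore equivalent to $c\beta_\ell\langle\mathsf{FL}u|\mathsf W^{-1}|\mathsf{FL}u\rangle\le1$. By (B3), this reads
$$\sum_{p=0}^\ell\beta_p\beta_q\tau_p\sqrt{(n-2j)^2+2n+2}\le K,\qquad\tau_p=\frac{c\,\kappa_p^2\binom nj}{16^d\lambda_d^2\,\beta_j\beta_{n-j}}.\tag{B5}$$

**Step 4: proof of (B5).** In all cases,
$$\kappa_0=\frac{4^d\beta_d\,n}{2(n-d)\binom nd}.$$
Substituting this, and using (1) together with $n-d\ge n/2$, gives
$$\tau_0=\frac{n^2\beta_n}{4(n-d)^2\beta_{n-d}^3}\le\frac{2n^2\beta_n}{\sqrt{n-d}}\le\sqrt{8/\pi}\;n .$$

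Suppose that $d\ge1$ and $p+1\le\ell/2$, and put $j'=n-1-j>j$. Then
$$\frac{\tau_{p+1}}{\tau_p}=\Big(\frac j{j'}\Big)^2\frac{j'+1/2}{j+1/2}\le\frac j{j'}\le e^{-2(j'-j)/(j'+j)}\le e^{-2(\ell-1-2p)/n}.$$
Multiplying these ratios and using the symmetry $\tau_p=\tau_q$, we obtain $\tau_p\le\tau_0e^{-2pq/n}$ for all $p$. This bound is immediate when $d=0$.

Let $\Sigma=\sum_p\beta_p\beta_qe^{-2pq/n}$. By (1), $\Sigma\le1$. For $\ell\ge1$, restricting to $p\le\ell/2$ by symmetry also gives
$$\Sigma\le2\sqrt{\frac2{\pi\ell}}\sum_{p\ge0}\beta_pe^{-p\ell/n}=2\sqrt{\frac2{\pi\ell}}\,(1-e^{-\ell/n})^{-1/2}\le\frac4\ell\sqrt{\frac n\pi},$$
where we used $1-e^{-t}\ge t/2$ on $[0,1]$. The two estimates imply
$$(\ell^2+2n+2)\Sigma^2\le16n/\pi+2n+2\le8(n+1).$$
Since $|n-2j|\le\ell$, the left side of (B5) is at most $(8/\sqrt\pi)\,n\sqrt{n+1}<K$. ∎

The counterpart of Lemma 2 uses the rotation generated by Bravyi's two-copy operator $\sum_\mu\gamma_\mu\otimes\gamma_\mu$ [16].

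**Lemma 5.** *For $n$-mode states $\rho,\sigma$, let $b_j=\binom nj^{-1}\sum_{|R|=2j}\mathrm{Tr}[\rho\gamma_R\sigma\gamma_R^\dagger]$. Then*
$$\sum_{j=0}^n\omega_jb_j\le\frac{\ln(16n)}{2\sqrt{(n+1)(n+2)}}.$$

*Proof.* The operators $\gamma_\mu\otimes\gamma_\mu$ are commuting Hermitian involutions. For $t\in[0,1]$, the product $U=\prod_\mu(\sqrt{1-t}+i\sqrt t\,\gamma_\mu\otimes\gamma_\mu)$ is therefore unitary. Since $\gamma_R^\dagger=(-1)^j\gamma_R$ for $|R|=2j$,
$$\frac{U+U^\dagger}2=\sum_jt^j(1-t)^{n-j}\sum_{|R|=2j}\gamma_R\otimes\gamma_R^\dagger .$$
Multiply this contraction on the right by the swap of the two copies, and take the expectation in $\rho\otimes\sigma$. This yields
$$\sum_j\binom njt^j(1-t)^{n-j}\,b_j\le1.\tag{B6}$$

We integrate (B6) against the measure
$$\nu(dt)=\Big(\frac1{n+2}+(1-2t)^2\Big)^{-1/2}\frac{dt}{\pi\sqrt{t(1-t)}}.$$
The $j$th binomial weight times the arcsine density $1/(\pi\sqrt{t(1-t)})$ is $\beta_j\beta_{n-j}$ times the Beta$(j+\frac12,n-j+\frac12)$ density. Under that Beta law,
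$$\mathbb E(1-2t)^2=\frac{(n-2j)^2+n+1}{(n+1)(n+2)}.$$
Jensen's inequality for the convex function $z^{-1/2}$ then gives
$$\int\binom njt^j(1-t)^{n-j}\,\nu(dt)\ge\sqrt{(n+1)(n+2)}\;\omega_j .$$

To bound the mass of $\nu$, substitute $1-2t=\sin\theta$ and use $|\sin\theta|\ge2|\theta|/\pi$:
$$\nu([0,1])\le\int_0^1\frac{ds}{\sqrt{s^2+1/(n+2)}}=\operatorname{arsinh}\sqrt{n+2}\le\tfrac12\ln(16n).$$
The lemma follows because every $b_j$ is nonnegative. ∎

*Proof of Theorem 2.* By linearity take $\rho$ pure, and put $\sigma=O^\dagger O/\|O\|_2^2$. Eq. (B2) gives
$$\|(\mathsf Fv)_R\|^2=4^{-n}\|O\|_2^2\,\mathrm{Tr}[\rho\gamma_R\sigma\gamma_R^\dagger].$$
Combining (B1) with Lemmas 4 and 5,
$$\mathbb E|\hat o|^2\le\sum_R\mathsf W(R,R)\|(\mathsf Fv)_R\|^2=K\|O\|_2^2\sum_j\omega_jb_j\le\tfrac52\sqrt n\ln(16n)\|O\|_2^2 .$$

Now let $O=\rho$ be the vacuum projector. Then $v_S=2^{-n}\psi$ if $S$ is a union of the pairs $\{2m-1,2m\}$, and $v_S=0$ otherwise. Suppose that $a,b,c,d$ of these pairs lie in $S$ only, in $T$ only, in both and in neither. With $k=a+c$ and $l=b+c$, Eqs. (B1) and (B4) give the following sum, which was bounded from above in Ref. [3]:
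$$\mathbb E[\hat o^2]=\sum_{a+b+c+d=n}4^{-n}\binom nk\binom nl\frac{\beta_n\beta_a\beta_b\beta_c\beta_d}{\beta_k\beta_{n-k}\beta_l\beta_{n-l}}.$$

Let $n\ge16$, and keep only the terms with $n/2-\sqrt n\le k\le l\le n/2+\sqrt n$. By Chebyshev's inequality, these pairs $(k,l)$ have total binomial weight at least $9/32$. For each of them, every $1\le a\le n/4$ occurs. For these terms, monotonicity and (1) give
$$\beta_c\beta_d\ge\beta_k\beta_{n-l},\qquad\frac{\beta_n}{\beta_{n-k}\beta_l}=\Omega(\sqrt n),\qquad\beta_a\beta_b\ge\frac1{4(a+2\sqrt n)}.$$
Summing over $a$ gives $\mathbb E[\hat o^2]=\Omega(\sqrt n\log n)$. The variance is this quantity minus $1$. ∎

## Appendix C: A lower bound for arbitrary post-processing

*Proof of Theorem 3.* Choose disjoint $\eta$-subsets $R,S$ of $[n]$, with occupation states $|R\rangle$ and $|S\rangle$. For $u\in U(n)$, put
$$\psi_\pm=\Lambda^\eta u\,(|R\rangle\pm|S\rangle)/\sqrt2 .$$
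These states have fidelities $1$ and $0$ with the target $\psi_+$. For every $u$, their measurement records must therefore be at total variation distance at least $1/3$.

Consider one POVM $\Pi_x\,\mu(dx)$. Taking traces shows that $\mu$ has mass $D$. The distance between the two outcome laws is at most
$$\int\big|\langle S|(\Lambda^\eta u)^\dagger\Pi_x(\Lambda^\eta u)|R\rangle\big|\,\mu(dx).$$
Average this over Haar-random $u$. By (A2) and $\mathbb E_0[\Delta\mid x]=D$, the average is
$$D\int|\langle S|\Pi_x|R\rangle|\,dx=\mathbb E_0\big|\langle g|R\rangle\langle S|g\rangle\big|=\frac{(\mathbb E|\det Z|)^2}{\eta!},$$
where $Z$ is an $\eta\times\eta$ standard complex Gaussian matrix. The last equality uses the independence of the rows of $G$ indexed by $R$ and by $S$.

By Gram–Schmidt, $|\det Z|^2$ is a product of independent Gamma variables with shapes $1,\dots,\eta$. Using (1) and $(1+1/j)^{1/4}\le1+1/(4j)$, the average equals
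$$\prod_{j=1}^\eta\frac{\Gamma(j+1/2)^2}{j\,\Gamma(j)^2}=\prod_{j=1}^\eta\pi j\beta_j^2\le\prod_{j=1}^\eta\frac j{j+1/4}\le(\eta+1)^{-1/4}.$$

Given the choice of POVMs, the $T$ outcomes are independent. The distance between the full records, averaged over $u$, is therefore at most $T(\eta+1)^{-1/4}$. Since it is at least $1/3$, the theorem follows. ∎
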